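\documentclass[reprint,nofootinbib,pra,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\su}{\setminus u}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left|#1\right|_{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{Learning from metastable samples without approximate detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A slowly mixing Markov chain produces samples whose law hardly changes under the dynamics but may be far from equilibrium. Jayakumar, Lokhov, Misra and Vuffray showed that the equilibrium model can be learned from such samples if their law also satisfies approximate detailed balance. We remove this hypothesis. Assume only that one step of Glauber dynamics moves the law by at most $\eta$ in total variation. Then the coupling matrix of any bounded-width Ising model on $n$ spins can be recovered with Frobenius error $O(n^{3/2}\eta)$. The bound survives the addition of one global move per sweep, and is then optimal up to a logarithm even for a single coupling. On lattices, for any finite alphabet and interaction order, pseudo-likelihood recovers every parameter with the optimal bias $O(n\eta)$. When the chain is unknown, the optimal bias is of order $n\sqrt{\eta}$. Under approximate detailed balance it is of order $n\eta$, which improves the earlier bound $\sqrt{n\eta}$. Finally, we find the largest possible gap between the two notions of metastability for Glauber dynamics, and show that it can be exponential in $n$.
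\end{abstract}
\maketitle

\section{Introduction}

Markov chains are a standard way to sample distributions over many discrete variables, and a standard model of how physical systems relax. When a chain mixes slowly, its output is not an equilibrium sample. Something weaker is always true. If the chain is stopped at a uniformly random time among its first $T$ steps, one further step changes the law of the output by at most $1/T$ in total variation (TV). A law that moves by at most $\eta$ in one step is called \emph{$\eta$-metastable}. Can the equilibrium model be learned from independent samples of such a law, and how accurately?

Jayakumar, Lokhov, Misra and Vuffray~\cite{JLMV} gave a positive answer under the further hypothesis of \emph{strong} metastability, which asks that the probability currents be small in total. Their main theorem says that the single-variable conditionals of a strongly metastable law are close to the true ones, so that methods which fit conditionals recover the model. Metastability alone bounds only the divergence of the currents. They observed that their guarantees would extend to all metastable states of Glauber dynamics if the two notions differed by a factor $O(n)$, and left the size of the gap open.

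In this work we show that the gap can be exponential, and that the model can nevertheless be learned from every metastable law. Our main result does not go through the conditionals of the data. It shows that two different models cannot both leave the same law nearly stationary.

\subsection{Prior work and motivation}

Learning graphical models from equilibrium samples is well understood. Pseudo-likelihood (PL)~\cite{Besag,RWL}, interaction screening~\cite{VMLC} and the Sparsitron~\cite{KM} need a number of samples logarithmic in $n$. Similar results hold when a trajectory of the chain is observed~\cite{GM}. Here, as in~\cite{JLMV}, no transitions are observed. For an $\eta$-strongly metastable state of Glauber dynamics, Ref.~\cite{JLMV} recovers each Ising coupling with error $\eps+O(\sqrt{n\eta})$ from $O(\eps^{-4}\log n)$ samples. We call the part of the error that remains with unlimited samples the \emph{bias}.

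The known route from approximate stationarity to approximate detailed balance is entropy production. It was developed by Liu et al.~\cite{LMRRW} and, for classical and quantum dynamics, by Bergamaschi, Chen and Vazirani~\cite{BCV}. It turns $\eta$-metastability into strong metastability with parameter about $\sqrt{n\eta}$. Combined with~\cite{JLMV}, this gives a bias of about $n^{3/4}\eta^{1/4}$, which is useful only for $\eta\ll n^{-2}$.

Three recent papers treat quantum lattice Hamiltonians with known interaction terms. Bergamaschi~\cite{Ber} and Yang~\cite{Yang} obtain a bias that is linear, or nearly linear, in the metastability parameter. They assume approximate stationarity under the update of \emph{each site separately}. Classically, this amounts to assuming that the conditionals are close. Wang, Ye and Chen~\cite{WYC} assume approximate stationarity only under the full generator, as we do. Their bias is a fractional power of the defect times a power of the system size, and they ask whether the size factor is necessary. We show that for classical lattice models it is not.

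Our estimators build on older ideas. Baddeley~\cite{Baddeley} proposed estimating a model by setting the generator of a chain, applied to a statistic, to zero, and he identified PL as an instance. Minimum probability flow~\cite{MPF} and the stationarity test of~\cite{Ber} follow the same principle. Yang~\cite{Yang} also analyzes this test by comparing its curvature with the residual at the true parameters. We establish the curvature with no detailed balance assumption on the data, and we use nonlinear test functions to reach arbitrary graphs.

\subsection{Extended summary of results}

Informally, the main result is the following.

\emph{Let $\nu$ be any $\eta$-metastable distribution of Glauber dynamics for an Ising model of bounded width. The graph may be unknown and dense, and the temperature may be low. Samples from $\nu$ determine the couplings with root-mean-square error $O(n\eta)$ per spin. This error can be made to vanish for all such $\nu$ if and only if $n\eta\to0$.}

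Section~\ref{sec:defs} extends the theorem on conditionals in~\cite{JLMV} to all metastable distributions (Theorem~\ref{thm:cond}) and shows that the extension is sharp (Theorem~\ref{thm:sep}).

Section~\ref{sec:learn} contains the learning results, which are collected in Table~\ref{tab}. Theorem~\ref{thm:unknown} assumes nothing about the form of the chain. The main result, Theorem~\ref{thm:main}, assumes that the update rule is known. Theorems~\ref{thm:lasso} and~\ref{thm:local} attain its rate by convex optimization for sparse models, and improve it on lattices. Theorem~\ref{thm:lower} gives the lower bounds. They show that the barrier at $\eta\approx n^{-2}$ cannot be passed without information about the chain.

\begin{table*}
\caption{\label{tab}Order of the largest bias in a single coupling, for Ising models of fixed width and chains with $\omega_P$ of order $1/n$. All entries are capped at a constant. The entries marked $*$ result from combining~\cite{JLMV} with the entropy production bound. The lower bounds hold for $e^{-c\sqrt n}\le\eta\le1/n$.}
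\begin{ruledtabular}
\begin{tabular}{llccc}
Distribution & Chain & Earlier bound & This work & Lower bound\\ \hline
strongly metastable & unknown & $\sqrt{n\eta}$ & $n\eta$ & $n\eta$\\
metastable & unknown & $n^{3/4}\eta^{1/4}\ (*)$ & $n\sqrt\eta$ & $n\sqrt\eta$\\
metastable & known rule (Condition~\ref{cond:rule}) & $n^{3/4}\eta^{1/4}\ (*)$ & $n^{3/2}\eta$ & $n^{3/2}\eta/\log(1/\eta)$\\
metastable & Glauber, known lattice & $n^{3/4}\eta^{1/4}\ (*)$ & $n\eta$ & $n\eta$
\end{tabular}
\end{ruledtabular}
\end{table*}

\section{Definitions of metastability}\label{sec:defs}

Let $Q$ be a finite alphabet, $\mu$ a positive distribution on $Q^n$, and $P$ a Markov chain that is reversible with respect to $\mu$. We write $\TV{\cdot}$ for half the $\ell_1$ norm. The following definitions and condition are those of~\cite{JLMV}.

\begin{definition}[Metastability]
A distribution $\nu$ is $\eta$-metastable if $\TV{\nu-\nu P}\le\eta$.
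\end{definition}

\begin{definition}[Strong metastability]
A distribution $\nu$ is $\eta$-strongly metastable if
\begin{equation}
\frac12\sum_{x,y}\left|P(y|x)\nu(x)-P(x|y)\nu(y)\right|\le\eta.
\end{equation}
\end{definition}

The second property implies the first. Write $\sigma_{u\to q}$ for $\sigma$ with the variable at $u$ set to $q$.

\begin{condition}[Single-variable moves]\label{cond:flip}
There is $\omega_P>0$ such that $P(\sigma_{u\to q}|\sigma)\ge\omega_P\,\mu(q|\sigma_{\su})$ for all $\sigma$, $u$ and $q\ne\sigma_u$.
\end{condition}

Let $G_u$ be the kernel that resamples $\sigma_u$ from $\mu(\cdot|\sigma_{\su})$. Glauber dynamics is $\frac1n\sum_uG_u$, and it has $\omega_P=1/n$. The error of the conditional at $u$ is
\begin{equation}
\xi_u\coloneqq\E_\nu\TV{\nu(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})}=\TV{\nu-\nu G_u}.
\end{equation}
Theorem~1 of~\cite{JLMV} states that, under Condition~\ref{cond:flip}, every $\eta$-strongly metastable distribution satisfies
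\begin{equation}\label{eq:source}
\sum_u\xi_u\le\eta/\omega_P.
\end{equation}

\subsection{Conditionals of metastable distributions}

\begin{theorem}[Closeness of conditionals]\label{thm:cond}
Let $H=\log(1+1/\min_\sigma\mu(\sigma))$. Every $\eta$-metastable distribution is $\sqrt{\eta H}$-strongly metastable. Under Condition~\ref{cond:flip} it also satisfies
\begin{equation}
\sum_u\xi_u^2\le\eta H/\omega_P.
\end{equation}
\end{theorem}

If the conditionals of $\mu$ are bounded below, then $H=O(n)$. The proof, in Appendix~\ref{app:cond}, is a short form of the entropy production argument of~\cite{LMRRW,BCV}. The new point is that neither the square root nor the factor $H$ can be improved.

\begin{theorem}[Optimal separation]\label{thm:sep}
There is an absolute constant $c>0$ with the following property. Whenever $e^{-cn}\le\eta\le c/n$, there are a distribution $\mu$ on $\{-1,1\}^n$ with all single-variable conditionals in $[\frac14,\frac34]$, and an $\eta$-metastable distribution $\nu$ of its Glauber dynamics, such that
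\begin{equation}
\frac1n\sum_u\xi_u\ge c\sqrt{n\eta}.
\end{equation}
\end{theorem}

By~\eqref{eq:source}, this $\nu$ is not $\eta'$-strongly metastable for any $\eta'<c\sqrt{n\eta}$. By Cauchy--Schwarz, $\sum_u\xi_u^2\ge c^2n^2\eta$. Hence both parts of Theorem~\ref{thm:cond} are sharp up to constants.

Ref.~\cite{JLMV} constructs a separation of the order of the diameter of the state space, which is $n$ here, and conjectures that it is not optimal. Theorem~\ref{thm:sep} confirms this: the worst ratio is of order $\sqrt{n/\eta}$, which can be exponentially large. In the example (Appendix~\ref{app:sep}), the chain drifts down a long winding valley, and all spins take part in the motion.

\section{Learning from metastable distributions}\label{sec:learn}

Except in Section~\ref{sec:local}, we consider Ising models $\mu_\theta\propto e^{E(\cdot,\theta)}$ on $\{-1,1\}^n$, where $\theta=(J,h)$ and
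\begin{equation}
E(\sigma,\theta)=\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_uh_u\sigma_u.
\end{equation}
The matrix $J$ is symmetric with zero diagonal. The local field at $u$ is $\phi_u(\sigma,\theta)=h_u+\sum_vJ_{uv}\sigma_v$, and $\sigma^u$ is $\sigma$ with spin $u$ flipped.

\begin{condition}[Bounded width]\label{cond:width}
The true parameter $\theta^*$ lies in the set $\Theta$ of all $\theta$ with $|h_u|+\sum_v|J_{uv}|\le\gamma$ for every $u$.
\end{condition}

We are given $M$ independent samples from $\nu$, and $\hE$ denotes their empirical mean. For a failure probability $\delta\in(0,1)$, put
\begin{equation}
\eps_M=\sqrt{\log(2n/\delta)/M}.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change from line to line.

\subsection{Learning when the chain is unknown}

Split the samples into two halves. On the first half, compute for each $u$ the estimate used in~\cite{JLMV}. This is the affine function $\hat\phi_u$ of $\sigma_{\su}$ that minimizes $\hE\log(1+e^{-2\sigma_u\hat\phi_u})$ among those whose coefficients have $\ell_1$ norm at most $\gamma$. Let $\hat\phi_u^{\,v}$ be $\hat\phi_u$ with its $\sigma_v$ term deleted. On the second half, compute
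\begin{equation}
A^\pm_{uv}=\hE\left[e^{-\sigma_u\hat\phi_u^{\,v}-\sigma_v\hat\phi_v^{\,u}}\,\one\{\sigma_u\sigma_v=\pm1\}\right].
\end{equation}
Let $\hat J_{uv}$ be $\frac12\log(A^+_{uv}/A^-_{uv})$, clipped to $[-\gamma,\gamma]$. This second step is a doubly robust odds ratio estimate in the sense of~\cite{Chen,TRR}, with weights like those of interaction screening~\cite{VMLC}.

\begin{theorem}[Learning with an unknown chain]\label{thm:unknown}
Assume Condition~\ref{cond:width}. For any $\nu$, with probability at least $1-\delta$,
\begin{equation}
\max_{u\ne v}|\hat J_{uv}-J^*_{uv}|\le C\big(\max_u\xi_u+\eps_M\big).
\end{equation}
Under Condition~\ref{cond:flip}, the bias is therefore at most $C\eta/\omega_P$ if $\nu$ is $\eta$-strongly metastable, and at most $C\sqrt{n\eta/\omega_P}$ if $\nu$ is $\eta$-metastable.
\end{theorem}

In the setting of~\cite{JLMV}, this lowers the bias from order $\sqrt{\eta/\omega_P}$ to order $\eta/\omega_P$. The proof is in Appendix~\ref{app:unknown}.

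\subsection{Learning when the update rule is known}

Often the algorithm that produced the data is known, although the energy is not. We consider Glauber dynamics, optionally interleaved with about one global Hastings move per sweep.

\begin{condition}[Known update rule]\label{cond:rule}
We are given $p\in\{0,1\}$ and a Markov kernel $K$. The chain is $P=I+L_{\theta^*}/(n+p)$, where
\begin{multline}
L_\theta F(\sigma)=\sum_u\frac{1-\sigma_u\tanh\phi_u(\sigma,\theta)}{2}\,[F(\sigma^u)-F(\sigma)]\\
+p\sum_\tau K(\tau|\sigma)\,a_\theta(\sigma,\tau)\,[F(\tau)-F(\sigma)],
\end{multline}
and $a_\theta$ is Barker's acceptance probability,
\begin{equation}
a_\theta(\sigma,\tau)=\frac{\mu_\theta(\tau)K(\sigma|\tau)}{\mu_\theta(\sigma)K(\tau|\sigma)+\mu_\theta(\tau)K(\sigma|\tau)}.
\end{equation}
\end{condition}

The case $p=0$ is plain Glauber dynamics. Put $\osc F=\max F-\min F$. If $\nu$ is $\eta$-metastable, then every function $F$ satisfies
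\begin{equation}\label{eq:stat}
|\E_\nu L_{\theta^*}F|\le2n\eta\,\osc F.
\end{equation}

We test~\eqref{eq:stat} on the family $\mathcal A$ of sets $\{\sigma:F(\sigma)>0\}$, where $F$ is a polynomial of degree at most two. In the manner of minimum distance estimation~\cite{Yatracos}, let
\begin{equation}\label{eq:mde}
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \max_{A\in\mathcal A}\big|\hE L_\theta\one_A\big|.
\end{equation}

\begin{theorem}[Learning from any metastable distribution]\label{thm:main}
Assume Conditions~\ref{cond:width} and~\ref{cond:rule}, and let $\nu$ be $\eta$-metastable. Let $M\ge n^5\eps^{-2}\log(2/\delta)$ and $\zeta=n\eta+\eps$. With probability at least $1-\delta$, the estimate~\eqref{eq:mde} satisfies
\begin{equation}\label{eq:main}
\|\hat J-J^*\|_F\le C\sqrt n\,\zeta
\end{equation}
and
\begin{equation}\label{eq:main2}
\frac1n\sum_u\E_\nu\TV{\mu_{\hat\theta}(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})}\le C\zeta\log\Big(2+\frac1\zeta\Big).
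\end{equation}
\end{theorem}

So every coupling is recovered as soon as $\eta=o(n^{-3/2})$, and the error per spin vanishes as soon as $\eta=o(1/n)$.

The proof, in Appendix~\ref{app:main}, uses three facts about the energy difference $\Delta=E(\cdot,\hat\theta)-E(\cdot,\theta^*)$. First, relative to the true chain, the chain of $\hat\theta$ favors every move that raises $\Delta$. The excess drift is at least of order $\|\nabla\Delta\|_2^2$. Second, since $\Delta$ is quadratic, it varies by only $O(r\sqrt n)$ over the whole set where $\|\nabla\Delta\|_2\le r$. This is true however many phases $\nu$ is spread over, so a law that is nearly stationary for both chains cannot sustain a large drift. Third, the noise in the dynamics keeps $\nabla\Delta$ from being small, as the next lemma shows.

\begin{lemma}[Anticoncentration]\label{lem:anti}
Assume Conditions~\ref{cond:width} and~\ref{cond:rule}. There is $c_1=c_1(\gamma)>0$ such that, if $\nu$ is $\eta$-metastable and $n\eta\le c_1$, every affine function $F(\sigma)=a_0+\langle a,\sigma\rangle$ satisfies
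\begin{equation}
\nu\big(|F|\ge c_1\|a\|_2\big)\ge c_1.
\end{equation}
\end{lemma}

We do not know how to compute~\eqref{eq:mde} in polynomial time. For sparse models, a convex program attains the same bias with far fewer samples. For each sample $\sigma$, draw one proposal $\tau\sim K(\cdot|\sigma)$, and define
\begin{multline}\label{eq:loss}
\lc(\theta)=\hE\sum_u\log\big(1+e^{-2\sigma_u\phi_u(\sigma,\theta)}\big)\\
+p\,\hE\log\Big(1+e^{E(\tau,\theta)-E(\sigma,\theta)}\frac{K(\sigma|\tau)}{K(\tau|\sigma)}\Big).
\end{multline}
For $p=0$ this is the PL loss. Write $\|J\|_1=\sum_{u,v}|J_{uv}|$.

\begin{theorem}[Efficient learning of sparse models]\label{thm:lasso}
Assume Conditions~\ref{cond:width} and~\ref{cond:rule}, and let $\nu$ be $\eta$-metastable. Suppose that the unknown graph of $J^*$ has $s$ edges. Let $\hat\theta$ minimize $\lc(\theta)+\lambda\|J\|_1$ over $\Theta$, where $\lambda\ge C_0(n\eta+\eps_M)$ and $C_0=C_0(\gamma)$ is large enough. With probability at least $1-\delta$,
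\begin{align}
\|\hat J-J^*\|_F&\le C\lambda\sqrt{n+s},\\
\|\hat J-J^*\|_1+\|\hat h-h^*\|_1&\le C\lambda(n+s).
\end{align}
\end{theorem}

For bounded average degree, this gives~\eqref{eq:main} from $O(\eps^{-2}\log(n/\delta))$ samples. It also gives structure learning. If all nonzero couplings exceed $\alpha$ in absolute value, thresholding at $\alpha/2$ misclassifies at most $C\lambda^2(n+s)/\alpha^2$ pairs.

It matters that~\eqref{eq:loss} is minimized jointly, whereas~\cite{JLMV} analyzes $n$ separate regressions. The derivative in $J_{uv}$ has one contribution from $u$ and one from $v$, and~\eqref{eq:stat} controls only their sum. The proof is in Appendix~\ref{app:pl}.

\subsection{General alphabets and lattices}\label{sec:local}

Now let $Q$ be arbitrary and $E(\sigma,\theta)=\sum_k\theta_kF_k(\sigma)$. Each $F_k$ is a known function of the variables in a nonempty set $S_k$.

\begin{condition}[Local model]\label{cond:local}
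For all $k$, $|F_k|\le1$, $|\theta^*_k|\le\gamma$ and $|S_k|\le d$. Each site lies in at most $d$ of the sets $S_k$. For every site $u$ and vector $a$,
\begin{equation}\label{eq:ident}
\sum_{k:\,u\in S_k}a_k^2\le A\max_{\sigma,q}\big(E(\sigma_{u\to q},a)-E(\sigma,a)\big)^2.
\end{equation}
\end{condition}

Inequality~\eqref{eq:ident} rules out redundant parametrizations. For distinct spin monomials it holds with $A=1/4$, by Parseval's identity. Let $\dist$ be the graph distance in which two sites are adjacent when they lie in a common $S_k$.

\begin{theorem}[Pseudo-likelihood for local models]\label{thm:local}
Assume Condition~\ref{cond:local}, and let $\nu$ be $\eta$-metastable for Glauber dynamics. Let $\hat\theta$ minimize $-\hE\sum_u\log\mu_\theta(\sigma_u|\sigma_{\su})$ subject to $\|\theta\|_\infty\le\gamma$. There are $C,\kappa>0$, depending only on $\gamma,d,A$ and $|Q|$, such that with probability at least $1-\delta$,
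\begin{align}
\|\hat\theta-\theta^*\|_2&\le C\sqrt n\,(n\eta+\eps_M),\\
\|\hat\theta-\theta^*\|_\infty&\le C\Lambda\,(n\eta+\eps_M),
\end{align}
where $\Lambda^2=\max_o\sum_ue^{-\kappa\dist(o,u)}$.
\end{theorem}

For finite-range models on a lattice of any fixed dimension, $\Lambda$ is bounded independently of $n$. The quantity $n\eta$ is the stationarity defect of the generator with unit rate per site, which is the normalization of~\cite{WYC}. The bias is thus linear in this defect, with no further factor of the system size. In particular, runs of $O(1/\eps)$ sweeps, started anywhere and stopped at a uniform time, suffice to learn every parameter to accuracy $\eps$. The proof is in Appendix~\ref{app:pl}.

\subsection{Lower bounds on the bias}

If one distribution is metastable for two models, no number of samples can tell them apart. On one of the two, any estimator then errs by at least half their distance with probability at least $1/2$.

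\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $\gamma_0,n_0,c>0$ such that the following holds for $n\ge n_0$ and $e^{-c\sqrt n}\le\eta\le1/n$. For each item below, there are Ising models $\theta,\theta'$ of width at most $\gamma_0$ and degree at most three, and a single distribution $\nu$, with the stated properties.
\begin{enumerate}
\item[(a)] $\nu$ is $\eta$-strongly metastable for the Glauber dynamics of both models, and $|J_{12}-J'_{12}|=n\eta$.
\item[(b)] $\nu$ is $\eta$-metastable for the Glauber dynamics of both models, and
\[\|J-J'\|_F\ge c\sqrt n\,e^{-2/(n\eta)}.\]
\item[(c)] Each model has a reversible chain with $\omega_P=1/(n+1)$ for which $\nu$ is $\eta$-metastable, and
\[|J_{12}-J'_{12}|\ge c\min\{1,n\sqrt\eta\}.\]
\item[(d)] $\nu$ is $\eta$-metastable for both chains of Condition~\ref{cond:rule}, with $p=1$ and the same kernel $K$, and
\[|J_{12}-J'_{12}|\ge c\min\{1,n^{3/2}\eta/\log(1/\eta)\}.\]
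\end{enumerate}
\end{theorem}

Part (a) is the usual two-point example; quantum versions appear in~\cite{WYC,Yang}. It matches the first bias in Theorem~\ref{thm:unknown} and the lattice case of Theorem~\ref{thm:local}. Part (b) shows that $n\eta\to0$ is necessary for the error per spin to vanish. Part (c) matches the second bias in Theorem~\ref{thm:unknown}. Part (d) matches Theorems~\ref{thm:main} and~\ref{thm:lasso} up to a logarithm. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

Approximate stationarity is enough for learning. It is much weaker than approximate detailed balance, and the price of the weaker assumption depends on what the learner knows. To recover every coupling, $\eta$ must be small compared with $n^{-2}$ if the chain is unknown. The threshold is $n^{-3/2}$, up to a logarithm, for the known rules of Condition~\ref{cond:rule}. It is $n^{-1}$ for Glauber dynamics on a lattice.

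Several questions remain. The example in Theorem~\ref{thm:lower}(d) uses a global move. For plain Glauber dynamics on general graphs, we have shown only that the optimal bias in a single coupling lies between $n\eta$ and $n^{3/2}\eta$. For dense models, we have no polynomial-time algorithm that attains Theorem~\ref{thm:main}, and its sample size is probably far from optimal. We have not optimized the dependence on $\gamma$. Finally, the quantum question of~\cite{WYC} is not settled here. Our proof suggests deriving the curvature from the noise that the dynamics injects in constant time, in place of approximate detailed balance.

\onecolumngrid
\newpage
\appendix

\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}

Let $f=\nu/\mu$ and $w(x,y)=\mu(x)P(y|x)$. The weight $w$ is symmetric, and $(\nu-\nu P)(x)=\sum_yw(x,y)(f(x)-f(y))$. The function $g=\log(1+f)$ takes values in $[0,H]$. Using $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$, we get
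\begin{equation}
\eta H\ge\sum_x(\nu-\nu P)(x)\,g(x)=\frac12\sum_{x,y}w(x,y)\,(f(x)-f(y))(g(x)-g(y))\ge\sum_{x,y}w(x,y)D(x,y),
\end{equation}
where $D(x,y)=(f(x)-f(y))^2/(2+f(x)+f(y))$. Since $\sum_{x,y}w(x,y)(2+f(x)+f(y))=4$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac12\sum_{x,y}w(x,y)\,|f(x)-f(y)|\le\Big(\sum_{x,y}w(x,y)D(x,y)\Big)^{1/2}.
\end{equation}
The left side is the violation of detailed balance, which proves the first claim.

Inequality~\eqref{eq:cs} also holds for $w_u(x,y)=\mu(x)G_u(y|x)$, and its left side is then at least $\xi_u$. By Condition~\ref{cond:flip}, $\sum_uw_u\le w/\omega_P$ off the diagonal. Squaring and summing over $u$ proves the second claim.\qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

All constants here are absolute. Fix $a=10^{-6}$ and a large constant $A$, chosen below. Put
\[
T=1/(n\eta),\qquad D=\lfloor\sqrt{T/A}\rfloor,\qquad m=\min\{n,D^2\}.
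\]
If the constant in the statement is small enough, then $D$ and $m$ are as large as we please, $D\le e^{am}$, and $AD^2\le T\le4AD^2$. We first build an example on $m$ spins.

\paragraph*{The model.}
By Hoeffding's inequality and a union bound, there are $w_0,\dots,w_D\in\{-1,1\}^m$ with $|\langle w_i,w_j\rangle|\le m/32$ for $i\ne j$. For $t\in[0,D]$, define
\[
\bar q_i(t)=\tfrac12(1-|t-i|)_+,\qquad z(t)=\sum_i\bar q_i(t)\,w_i\in[-\tfrac12,\tfrac12]^m.
\]
Let $\ell=\lceil\sqrt m\rceil$, $N=D\ell$ and $\alpha=am/N$, so that $a\sqrt m/(2D)\le\alpha\le1$. For $0\le k\le N$, let $\pi_k$ be the product measure with mean $z(k/\ell)$. Let $p_k\propto e^{\alpha k}$ be probability weights, and set $\mu_0=\sum_kp_k\pi_k$.

Each conditional of $\mu_0$ is an average of conditionals of the $\pi_k$, so it lies in $[\frac14,\frac34]$. Also $1/p_0\le(N+1)e^{am}\le e^{3am}$. Let $L=\sum_u(G_u-I)$ be the Glauber generator of $\mu_0$, and put
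\[
\nu_0=\frac1T\int_0^T\pi_0e^{tL}\,dt.
\]

\paragraph*{The chain mixes by time $T$.}
We decompose the variance over the mixture, as in~\cite{MR}. Fix a function $F$, and put $g_k=\E_{\pi_k}F$. The means of $\pi_k$ and $\pi_{k+1}$ differ by at most $1/\ell$ in each coordinate. Hence $\chi^2(\pi_{k+1}\|\pi_k)\le(1+\frac4{3m})^m-1<3$, and $(g_{k+1}-g_k)^2\le3\Var_{\pi_k}F$. By Cauchy--Schwarz,
\[
(g_k-g_N)^2\le\frac1{1-e^{-\alpha/2}}\sum_{j=k}^{N-1}e^{\alpha(j-k)/2}(g_{j+1}-g_j)^2.
\]
Multiplying by $p_k=p_je^{-\alpha(j-k)}$ and summing over $k$ gives $\Var_p(g)\le C\alpha^{-2}\sum_jp_j(g_{j+1}-g_j)^2$. The law of total variance and the Efron--Stein inequality now give
\[
\Var_{\mu_0}F\le C\alpha^{-2}\sum_kp_k\Var_{\pi_k}F\le C\alpha^{-2}\sum_u\E_{\mu_0}\big(F(\sigma^u)-F(\sigma)\big)^2.
\]
All flip rates are at least $1/4$, so the spectral gap of $L$ is at least $c\alpha^2\ge c'm/D^2$. Since $\chi^2(\pi_0\|\mu_0)\le1/p_0\le e^{3am}$, we can fix $A$ so that $\TV{\pi_0e^{TL}-\mu_0}\le1/8$.

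\paragraph*{Position along the valley.}
Let $q_i(\sigma)=\langle\sigma,w_i\rangle/m$, and define
\[
s(\sigma)=\frac{\sum_ii\,(q_i(\sigma)-1/8)_+}{\sum_i(q_i(\sigma)-1/8)_+}\in[0,D],
\]
with $s=0$ if the denominator vanishes. Let $U_t$ be the set where $|q_i(\sigma)-\bar q_i(t)|\le1/32$ for all $i$, and let $U=\bigcup_tU_t$.

Take $\sigma\in U_t$ with $t\in[j,j+1]$. At $\sigma$ and at each of its neighbors, only $q_j$ and $q_{j+1}$ can exceed $1/8$, and the denominator is at least $1/16$. Therefore $|s(\sigma)-t|\le1$ and $|s(\sigma^u)-s(\sigma)|\le C/m$.

The mean of $q_i$ under $\pi_k$ is within $1/64$ of $\bar q_i(k/\ell)$. Hoeffding's inequality gives $\pi_k(U_{k/\ell}^c)\le2(D+1)e^{-m/8192}$. Since $\nu_0\le\mu_0/p_0$ pointwise, it follows that $\nu_0(U^c)\le e^{-m/10^4}$.

\paragraph*{The conditionals must carry the drift.}
We have $\E_{\pi_0}s\le2$. Also $\sum_{k\le3N/4}p_k\le e^{1-am/4}$, so $\mu_0(s\ge D/2)\ge7/8$. The mean of $s$ at time $T$ is thus at least $3D/8$, and
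\[
\E_{\nu_0}Ls=\frac{\E_{\pi_0e^{TL}}\,s-\E_{\pi_0}s}{T}\ge\frac D{4T}\ge\frac1{16AD}.
\]
On the other hand, we can separate the hypercube edges that meet $U$ from those that do not:
\[
\E_{\nu_0}Ls=\sum_u\sum_{\sigma_{\su}}\nu_0(\sigma_{\su})\big[\mu_0(1|\sigma_{\su})-\nu_0(1|\sigma_{\su})\big]\big[s(\sigma_{u\to1})-s(\sigma_{u\to-1})\big]\le\frac Cm\sum_u\xi_u(\nu_0)+mDe^{-m/10^4}.
\]
The last term is at most $1/(32AD)$, because $D\le e^{am}$ and $m$ is large. Hence $\frac1m\sum_u\xi_u(\nu_0)\ge c/D\ge c\sqrt{n\eta}$.

Finally, let $\mu$ consist of $\lfloor n/m\rfloor$ independent copies of $\mu_0$, with any remaining spins uniform. Start each copy from $\pi_0$, and let $\nu$ be the average law of the continuous-time dynamics over $[0,T]$. The generator applied to $\nu$ has TV norm at most $1/T$, so $\nu$ is $\eta$-metastable. Its marginal on each copy is $\nu_0$, and taking this marginal can only decrease $\TV{\nu-\nu G_u}$. The copies cover at least $n/2$ spins, which finishes the proof.\qed

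\section{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

Put $\xi=\max_u\xi_u$ and $t=\xi+\eps_M$. Because of the clipping, we may assume that $t$ is below a small constant. Write $\phi_u^*=\phi_u(\cdot,\theta^*)$ and $g_u=\hat\phi_u-\phi_u^*$. The coefficients of $g_u$ have $\ell_1$ norm at most $2\gamma$.

\paragraph*{First half.}
The functions $\sigma_u-\tanh\phi^*_u$ and $(\sigma_u-\tanh\phi^*_u)\sigma_v$, for $v\ne u$, have mean zero under $\nu G_u$. Their means under $\nu$ are therefore at most $4\xi$ in absolute value. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical means of these functions and of all $\sigma_v$ and $\sigma_v\sigma_w$ are within $C\eps_M$ of their expectations.

Optimality of $\hat\phi_u$ gives $\hE[(\tanh\hat\phi_u-\sigma_u)g_u]\le0$. Hence
\[
\sech^2(\gamma)\,\hE g_u^2\le\hE\big[(\tanh\hat\phi_u-\tanh\phi_u^*)g_u\big]\le\hE\big[(\sigma_u-\tanh\phi_u^*)g_u\big]\le Ct.
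\]
Expanding $g_u^2$ into monomials shows that $\E_\nu g_u^2\le Ct$ as well.

\paragraph*{Pair conditionals.}
Fix $u\ne v$. Let $\nu'$ be obtained from $\nu$ by resampling $(\sigma_u,\sigma_v)$ jointly from $\mu$, given the other spins. We have $\TV{\nu-\nu G_uG_v}\le2\xi$ and $\nu'G_uG_v=\nu'$. For each value of the other spins, $G_uG_v$ is a four-state kernel with all entries at least $c$, and $\nu-\nu'$ has total mass zero on these four states. Therefore $\TV{\nu-\nu'}\le2\xi+(1-c)\TV{\nu-\nu'}$, that is, $\TV{\nu-\nu'}\le C\xi$.

Let $x$ be $g_u$ without its $\sigma_v$ term, and let $y$ be $g_v$ without its $\sigma_u$ term. Then $x$ is the average of $g_u$ over the two values of $\sigma_v$, each of which has conditional probability at least $c$ under $\nu'$. So $\E_{\nu'}x^2\le C\,\E_{\nu'}g_u^2\le Ct$, and the same holds for $y$.

\paragraph*{Second half.}
Let $Z\in[c,C]$ be the partition function of the pair $(\sigma_u,\sigma_v)$ given the other spins. Summing over the pair gives
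\[
\E_{\nu'}\Big[e^{-\sigma_u\hat\phi_u^{\,v}-\sigma_v\hat\phi_v^{\,u}}\one\{\sigma_u\sigma_v=\pm1\}\Big]=e^{\pm J^*_{uv}}\,\E_{\nu'}\frac{2\cosh(x\pm y)}{Z}=e^{\pm J^*_{uv}}\Big(\E_{\nu'}\frac2Z+O(t)\Big).
\]
The integrand is bounded, so replacing $\nu'$ by $\nu$ costs $O(\xi)$. Conditionally on the first half, passing to the empirical mean costs $O(\eps_M)$ for all pairs at once, with probability at least $1-\delta/2$. Hence $A^+_{uv}/A^-_{uv}=e^{2J^*_{uv}}(1+O(t))$, which proves the bound. The two statements about the bias follow from~\eqref{eq:source} and from Theorem~\ref{thm:cond} with $H\le Cn$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:anti}}

We may assume $a\ne0$. Let $X_t$ be continuous-time Glauber dynamics for $\theta^*$, with unit rate per site and no global moves. Put $t_0=1/(4+4\gamma)$ and
\[
F_t(\sigma)=\E[F(X_t)\mid X_0=\sigma],\qquad\partial_vF_t(\sigma)=\tfrac12\big(F_t(\sigma_{v\to1})-F_t(\sigma_{v\to-1})\big).
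\]

Run two copies $X,X'$ from $\sigma_{v\to1}$ and $\sigma_{v\to-1}$, with the same clocks and the same uniform variables. An update at $u$ leaves them in disagreement there with probability at most $\sum_w|J^*_{uw}|\one\{X_w\ne X'_w\}$. Let $W$ be the matrix with entries $|J^*_{uw}|$. By Gr\"onwall's inequality, the copies disagree at $u$ at time $t$ with probability at most $(e^{tW})_{uv}$. Moreover, $(X_v-X_v')/2=1$ until the clock at $v$ rings. Hence
\[
|\partial_vF_t(\sigma)-a_v|\le2t|a_v|+\sum_u(e^{tW}-I)_{uv}|a_u|.
\]
The matrix $W$ is symmetric with row sums at most $\gamma$, so its operator norm is at most $\gamma$. For $t\le t_0$ we have $2t+e^{t\gamma}-1\le\frac12$. Therefore, for every $\sigma$,
\begin{equation}\label{eq:grad}
\tfrac12\|a\|_2\le\Big(\sum_v(\partial_vF_t(\sigma))^2\Big)^{1/2}\le\tfrac32\|a\|_2.
\end{equation}

Fix $X_0$, and consider the martingale $N_t=F_{t_0-t}(X_t)-F_{t_0}(X_0)$. When spin $v$ flips, it jumps by $j_v=\pm2\,\partial_vF_{t_0-t}$. The flip rates $r_v$ lie in $[c,1]$. By~\eqref{eq:grad}, $c\|a\|_2^2\le\sum_vr_vj_v^2\le9\|a\|_2^2$ and $|j_v|\le3\|a\|_2$. So $ct\|a\|_2^2\le\E N_t^2\le9t\|a\|_2^2$, and
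\[
\frac{d}{dt}\E N_t^4=\E\sum_vr_v\big(6N_t^2j_v^2+4N_tj_v^3+j_v^4\big)\le C\|a\|_2^4.
\]
It follows that $Y=F(X_{t_0})=F_{t_0}(X_0)+N_{t_0}$ satisfies $\E Y^2\ge c\|a\|_2^2$ and $\E Y^4\le C(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|\ge c\|a\|_2$ with probability at least $c$, for every starting point.

In the process with generator $L_{\theta^*}$, global moves are attempted at the rings of an independent clock of rate $p$. With probability at least $e^{-t_0}$, none is attempted before time $t_0$. So the event $\{|F|\ge c\|a\|_2\}$ has probability at least $c$ under $\nu e^{t_0L_{\theta^*}}$. Since Markov kernels contract TV,
\begin{equation}\label{eq:short}
\TV{\nu-\nu e^{tL_{\theta^*}}}\le t\,\TV{\nu L_{\theta^*}}\le2tn\eta.
\end{equation}
Taking $c_1$ small enough proves the lemma.\qed

\subsection{Proof of the theorem}

Let $\hat\nu$ be the empirical distribution. Put
\[
B=\hat J-J^*,\qquad\Delta=E(\cdot,\hat\theta)-E(\cdot,\theta^*),\qquad g_u=\phi_u(\cdot,\hat\theta)-\phi_u(\cdot,\theta^*),\qquad R(\sigma)=\|g(\sigma)\|_2.
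\]
Both $\|B\|_F$ and $R$ are at most $2\gamma\sqrt n$. We may therefore assume that $\zeta$ is below a small constant, since otherwise both claims are trivial.

\paragraph*{Step 1: both models pass the test.}
The family $\mathcal A$ has VC dimension at most $2n^2$, so $\log|\mathcal A|\le Cn^3$ by Sauer's lemma. Also $|L_{\theta^*}\one_A|\le n+1$. Apply~\eqref{eq:stat}, Hoeffding's inequality and a union bound. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
\begin{equation}\label{eq:unif}
|\hE L_{\theta^*}\one_A|\le C\zeta,\qquad|\hat\nu(A)-\nu(A)|\le C\zeta.
\end{equation}
We work on this event. By the definition of $\hat\theta$, also $|\hE L_{\hat\theta}\one_A|\le C\zeta$.

For an interval $I$, let $\Delta_I$ be $\Delta$ clipped to $I$. Up to an additive constant, $\Delta_I=\int_I\one\{\Delta>t\}\,dt$, and each set $\{\Delta>t\}$ belongs to $\mathcal A$. Hence
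\begin{equation}\label{eq:clip}
\hE\,(L_{\hat\theta}-L_{\theta^*})\Delta_I\le C\zeta\,|I|.
\end{equation}

\paragraph*{Step 2: every move contributes with the same sign.}
The rate of any move $\sigma\to\tau$, local or global, depends on $\theta$ only through $E(\tau,\theta)-E(\sigma,\theta)$, and is nondecreasing in this quantity. So the change in the rate from $\theta^*$ to $\hat\theta$ is zero or has the sign of $\Delta(\tau)-\Delta(\sigma)$. The same is true of $\Delta_I(\tau)-\Delta_I(\sigma)$. Every move therefore contributes a nonnegative term to $(L_{\hat\theta}-L_{\theta^*})\Delta_I(\sigma)$.

Suppose that $I$ contains $\Delta(\sigma)$ and all the values $\Delta(\sigma^u)=\Delta(\sigma)-2\sigma_ug_u(\sigma)$. Keeping only the local moves, we get
\begin{equation}\label{eq:drift}
(L_{\hat\theta}-L_{\theta^*})\Delta_I(\sigma)\ge\sum_u\big(\tanh\phi_u(\sigma,\hat\theta)-\tanh\phi_u(\sigma,\theta^*)\big)g_u(\sigma)\ge\sech^2(\gamma)\,R(\sigma)^2.
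\end{equation}

\paragraph*{Step 3: a tail bound for $R$.}
The polynomial $\Delta$ is quadratic with gradient $g$, so
\[
\Delta(\sigma)-\Delta(\tau)=\tfrac12\langle\sigma-\tau,\,g(\sigma)+g(\tau)\rangle.
\]
If $R(\sigma)\le r$ and $R(\tau)\le r$, the right side is at most $2r\sqrt n$. A flip at such a point changes $\Delta$ by at most $2r$. Hence one interval $I$ of length $6r\sqrt n$ contains all values of $\Delta$ on $\{R\le r\}$ and on the neighbors of this set. By~\eqref{eq:clip}, \eqref{eq:drift} and the nonnegativity in Step~2,
\[
\hE\big[R^2\one\{R\le r\}\big]\le C\zeta\,r\sqrt n\qquad\text{for all }r>0.
\]
Summing over the ranges $2^{k-1}r<R\le2^kr$ gives
\begin{equation}\label{eq:tail}
\hat\nu(R>r)\le\sum_{k\ge1}\frac{C\zeta\,2^kr\sqrt n}{4^{k-1}r^2}\le\frac{C'\zeta\sqrt n}{r}.
\end{equation}

\paragraph*{Step 4: from $R$ to the couplings.}
Assume $B\ne0$, and let $B_u$ be its $u$-th row. This row is the linear part of $g_u$. The event $\mathcal E_u=\{|g_u|\ge c_1\|B_u\|_2\}$ has its complement in $\mathcal A$. By Lemma~\ref{lem:anti} and~\eqref{eq:unif}, $\hat\nu(\mathcal E_u)\ge c_1/2$. The variable
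\[
Y=\|B\|_F^{-2}\sum_u\|B_u\|_2^2\,\one_{\mathcal E_u}
\]
lies in $[0,1]$ and has empirical mean at least $c_1/2$. So $\hat\nu(Y>c_1/4)\ge c_1/4$. Since $R^2\ge c_1^2\|B\|_F^2\,Y$, we obtain $\hat\nu(R>c\|B\|_F)\ge c_1/4$. Comparison with~\eqref{eq:tail} proves~\eqref{eq:main}.

Finally, $R^2$ is a quadratic polynomial, so $\{R>r\}\in\mathcal A$. By~\eqref{eq:unif} and~\eqref{eq:tail}, $\nu(R/\sqrt n>t)\le C\zeta/t$ for $0<t\le2\gamma$. The left side of~\eqref{eq:main2} is at most $\frac1n\sum_u\E_\nu|g_u|\le\E_\nu R/\sqrt n$. Integrating $\min\{1,C\zeta/t\}$ over $[0,2\gamma]$ proves~\eqref{eq:main2}.\qed

\section{Proofs of the pseudo-likelihood guarantees}\label{app:pl}

\subsection{Proof of Theorem \ref{thm:lasso}}

We follow the standard scheme for penalized estimators~\cite{NRWY}, with the gradient controlled by~\eqref{eq:stat} and the curvature by Lemma~\ref{lem:anti}. Define $B$ and $g_u$ as in Appendix~\ref{app:main}, and put $b=\hat h-h^*$ and $V=\sum_u\hE g_u^2$. If $n\eta>c_1$, both bounds follow from the width constraint. So assume $n\eta\le c_1$.

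\paragraph*{Gradient.}
Let $F$ be one of the monomials $\sigma_u$ or $\sigma_u\sigma_v$. Note that $-2\sigma_w\phi_w=E(\sigma^w)-E(\sigma)$. So the derivative of the loss of one sample in the coefficient of $F$ is
\[
\sum_w\frac{1-\sigma_w\tanh\phi_w}{2}\,[F(\sigma^w)-F(\sigma)]+p\,a_\theta(\sigma,\tau)[F(\tau)-F(\sigma)].
\]
This is at most $6$ in absolute value, and its mean given $\sigma$ is $L_\theta F(\sigma)$. By~\eqref{eq:stat} and Hoeffding's inequality, the following hold together with probability at least $1-\delta$. All partial derivatives of $\lc$ at $\theta^*$ are at most $\lambda_0=C(n\eta+\eps_M)$ in absolute value, and all empirical spin covariances are within $\lambda_0$ of those of $\nu$.

\paragraph*{Curvature.}
Lemma~\ref{lem:anti} gives $\Var_\nu\langle B_u,\sigma\rangle\ge c_1^3\|B_u\|_2^2$. Hence $\hE g_u^2\ge c_1^3\|B_u\|_2^2-\lambda_0\|B_u\|_1^2$. Also $\|B_u\|_1\le2\gamma$ and $|b_u|\le(\hE g_u^2)^{1/2}+\|B_u\|_1$. Summing over $u$,
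\begin{equation}\label{eq:re}
c_1^3\|B\|_F^2\le V+2\gamma\lambda_0\|B\|_1,\qquad\|b\|_1\le\sqrt{nV}+\|B\|_1.
\end{equation}

\paragraph*{Conclusion.}
The second derivative of $\log(1+e^{-2x})$ is at least $\sech^2\gamma$ on $[-\gamma,\gamma]$, and the global term of $\lc$ is convex. Hence $\lc(\hat\theta)-\lc(\theta^*)\ge cV-\lambda_0(\|B\|_1+\|b\|_1)$. On the other hand, $J^*$ has $2s$ nonzero entries, so optimality gives
\[
\lc(\hat\theta)-\lc(\theta^*)\le\lambda\big(\|J^*\|_1-\|\hat J\|_1\big)\le\lambda\big(2\sqrt{2s}\,\|B\|_F-\|B\|_1\big).
\]
Combine these two bounds with~\eqref{eq:re}. For $C_0$ large, all multiples of $\lambda_0\|B\|_1$ are absorbed by $\frac\lambda2\|B\|_1$, which leaves
\[
c\,(V+\|B\|_F^2)+\frac\lambda2\|B\|_1\le C\lambda\sqrt{n+s}\,\sqrt{V+\|B\|_F^2}.
\]
Thus $V+\|B\|_F^2\le C\lambda^2(n+s)$ and $\|B\|_1\le C\lambda(n+s)$. The bound on $\|b\|_1$ follows from~\eqref{eq:re}.\qed

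\subsection{Proof of Theorem \ref{thm:local}}

Constants now depend on $\gamma,d,A$ and $|Q|$. There are at most $dn$ parameters, so we may assume that $n\eta+\eps_M$ is below a small constant. Write $\lc=\sum_u\lc_u$ with $\lc_u(\theta)=-\hE\log\mu_\theta(\sigma_u|\sigma_{\su})$. For a vector $a$, let $a_{(u)}=(a_k)_{k:\,u\in S_k}$. The loss $\lc_u$ depends only on $\theta_{(u)}$.

\paragraph*{Gradient.}
Differentiation gives $\partial_k\lc(\theta^*)=\hE\sum_u(G_u-I)F_k$. The function being averaged is bounded by $2d$, and its mean under $\nu$ is at most $2n\eta$ in absolute value. So $\|\nabla\lc(\theta^*)\|_\infty\le\lambda_0=C(n\eta+\eps_M)$ with probability at least $1-\delta/2$.

\paragraph*{Curvature.}
Let $N_u$ be the union of the sets $S_k$ that contain $u$, so that $|N_u|\le d^2$. All conditionals are at least some $c_0>0$. An update can therefore be realized so that, with probability $c_0|Q|$ and independently of the state, it draws a uniform symbol.

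Fix a pattern on $N_u$, and run the unit-rate dynamics for time one. With probability at least $((1-e^{-1})c_0)^{d^2}$, every site of $N_u$ is updated, and its last update is a uniform draw of the prescribed symbol. The argument of~\eqref{eq:short} shows that the pattern has probability at least $c$ under $\nu$. With probability at least $1-\delta/2$, all patterns on all the sets $N_u$ then have empirical frequency at least $c/2$.

The Hessian is given by $a^\top\nabla^2\lc_u(\theta)\,a=\hE\Var_{q\sim\mu_\theta(\cdot|\sigma_{\su})}E(\sigma_{u\to q},a)$. Consider the pattern that attains the maximum in~\eqref{eq:ident}. It shows that this form is at least $c\|a_{(u)}\|_2^2$ whenever $\|\theta\|_\infty\le\gamma$. The form is also at most $d\|a_{(u)}\|_2^2$. Now take $a=\hat\theta-\theta^*$ and integrate along the segment from $\theta^*$ to $\hat\theta$:
\[
\nabla\lc_u(\hat\theta)-\nabla\lc_u(\theta^*)=H_ua_{(u)},\qquad cI\preceq H_u\preceq dI.
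\]

\paragraph*{Localization.}
We use exponential weights in the manner of Combes and Thomas~\cite{CT}. Fix a site $o$. Put $w_u=e^{-\kappa\dist(o,u)}$ and $\tilde w_k=\max_{u\in S_k}w_u$, so that $w_u\le\tilde w_k\le e^\kappa w_u$ for $u\in S_k$. The constraint set is a box, so optimality gives $a_k\,\partial_k\lc(\hat\theta)\le0$ for each $k$ separately. Hence
\[
\big(c-d(e^\kappa-1)\big)\sum_uw_u\|a_{(u)}\|_2^2\le\sum_k\tilde w_ka_k\big(\partial_k\lc(\hat\theta)-\partial_k\lc(\theta^*)\big)\le\lambda_0\sum_k\tilde w_k|a_k|\le\lambda_0\sqrt d\sum_uw_u\|a_{(u)}\|_2.
\]
Choose $\kappa$ with $d(e^\kappa-1)\le c/2$. Cauchy--Schwarz then gives $\sum_uw_u\|a_{(u)}\|_2^2\le C\lambda_0^2\sum_uw_u$. Since $w_o=1$ and $o$ is arbitrary, this proves the $\ell_\infty$ bound. The same argument with all weights equal to one proves the $\ell_2$ bound.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

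All constants here are absolute. Parameters that are not mentioned are zero.

\subsection{Parts (a) and (b)}

For (a), let $\nu$ be uniform, $\theta=0$ and $J'_{12}=n\eta$. Then $\nu$ satisfies detailed balance for $\theta$. For $\theta'$, only flips of spins $1$ and $2$ carry a current, and the total violation is $\tanh(n\eta)/n\le\eta$.

For (b), form $\lfloor n/2\rfloor$ disjoint pairs of spins. Under $\pi_m$, let the pairs be independent with law $(1+m\sigma\sigma')/4$, and let any remaining spin be uniform. Give every pair the same coupling, and let $t$ be its hyperbolic tangent. Under the unit-rate generator $L$, the product $z=\sigma\sigma'$ flips at rate $1-tz$. Hence $\pi_mL=2(t-m)\,\partial_m\pi_m$. Put $Z=2/(n\eta)$, $m_0=e^{-Z}/2$, and
\[
\nu=\frac1Z\int_{m_0}^{1/2}\pi_m\frac{dm}m,\qquad\text{so that}\qquad\nu L=\frac2Z\int_{m_0}^{1/2}\Big(\frac tm-1\Big)\partial_m\pi_m\,dm.
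\]
For $t=0$, the last integral is $\pi_{m_0}-\pi_{1/2}$. For $t=m_0$, integration by parts turns it into $\int_{m_0}^{1/2}m_0m^{-2}(\pi_m-\pi_{1/2})\,dm$. In both cases $\TV{\nu L}\le2/Z=n\eta$. The two couplings differ by at least $m_0$ on every pair, which proves (b).

\subsection{Blocks with two wells}

There is $\iota>0$ such that, for every large even $b$, some $3$-regular graph on $b$ vertices has at least $\iota|S|$ edges leaving each set $S$ with $|S|\le b/2$~\cite{Bollobas}. A \emph{block} is the Ising model on this graph with couplings $\beta=8/\iota$ and a uniform field $h\in[0,1]$. Its width is at most $\gamma_0=3\beta+1$.

Let $\Sigma$ be the sum of the spins in a block. The plus and minus \emph{wells} are $\{\Sigma>0\}$ and $\{\Sigma<0\}$. A configuration with $|\Sigma|\le b/2$ has at least $\iota b/4$ unsatisfied edges. Comparing with the constant configuration, we find for either well that
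\begin{equation}\label{eq:peierls}
\Pr\big(|\Sigma|\le b/2\ \big|\ \text{well}\big)\le2^be^{-\beta\iota b/2+b}\le e^{-2b}.
\end{equation}
Let $\E_+$ denote expectation in the plus well at zero field. By~\eqref{eq:peierls}, $\E_+\Sigma\ge b/4$. At field $h$, the log-ratio of the masses of the two wells is $\log\E_+e^{h\Sigma}-\log\E_+e^{-h\Sigma}\ge hb/4$. By continuity, this log-ratio takes every value in $[0,b/4]$.

Let $b$ be the least even integer above $4\log(1/\eta)$. Then $e^{-b}\le\eta/n^3$ and $b\le5c\sqrt n$, where $c$ is the constant in the statement. We choose $c$ last. Set aside spins $1$ and $2$, and form $N=\lfloor(n-2)/b\rfloor\ge n/(2b)$ blocks from the others.

In both remaining parts, $J_{12}=0$ and $J'_{12}=\eps$. We will choose sets $A_0,\dots,A_{m-1}$, each of which prescribes one well for every block, and put
\[
\nu_j=\mu_\theta(\cdot\,|A_j),\qquad\nu=\frac1m\sum_{j=0}^{m-1}\nu_j.
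\]
All chains have the form $I+L/(n+1)$, so it suffices to show $\TV{\nu L}\le n\eta$. We call a contribution to $\nu L$ \emph{negligible} if its $\ell_1$ norm is $O(ne^{-b})$. By~\eqref{eq:peierls}, the flips that leave a well are negligible. Flips inside $A_j$ satisfy detailed balance for $\theta$. So the whole Glauber generator of $\theta$ contributes negligibly.

\subsection{Part (c)}

The two models differ only in $J_{12}$. The chain for $\theta'$ will spend the free energy stored in the blocks to keep spins $1$ and $2$ uncorrelated. Let $\eps=c'\min\{1,n\sqrt\eta\}$ with $c'$ small.

Let $k$ be the largest integer with $6\eps2^k\le b/4$. Then $k=O(\log(1/\eta))$, so $k\le N/2$ if $c$ is small. Choose the fields so that $k$ blocks have log-ratios $6\eps2^i$ for $0\le i<k$, and all other blocks have log-ratio $6\eps2^k$. By binary expansion, we can choose the sets $A_j$ so that
\[
\mu_\theta(A_j)\propto e^{6\eps j}\quad\text{for }0\le j<m,\qquad m=(N-k)2^k\ge\frac n{192\,\eps}.
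\]
For $\theta$, take $L$ to be the Glauber generator. Then $\nu L$ is negligible.

For $\theta'$, let $A_j^\pm=A_j\cap\{\sigma_1\sigma_2=\pm1\}$. Each of these sets has $\nu$-mass $1/(2m)$, and $\nu$ is proportional to $\mu_{\theta'}$ on each. Up to negligible terms, the Glauber generator of $\theta'$ contributes $\pm2\tanh(\eps)\,\nu(x)$ at $x\in A_j^\pm$.

Add the following jumps for $0\le j<m-1$. From $A_j^+$, jump at rate $q$ to a point drawn from $\mu_{\theta'}(\cdot|A_{j+1}^-)$. From $A_{j+1}^-$, jump at rate $qe^{-4\eps}$ to a point drawn from $\mu_{\theta'}(\cdot|A_j^+)$. These jumps are reversible, because $\mu_{\theta'}(A_j^+)/\mu_{\theta'}(A_{j+1}^-)=e^{-4\eps}$. Take $q=2\tanh(\eps)/(1-e^{-4\eps})$, which is at most one for $\eps\le1/4$. Then $I+L/(n+1)$ is a Markov kernel, and it satisfies Condition~\ref{cond:flip} with $\omega_P=1/(n+1)$.

The new jumps contribute $-2\tanh(\eps)\,\nu(x)$ on $A_j^+$ and $+2\tanh(\eps)\,\nu(x)$ on $A_{j+1}^-$. This cancels the Glauber term everywhere except on $A_0^-$ and $A_{m-1}^+$. Hence
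\[
\TV{\nu L}\le\frac\eps m+O(ne^{-b})\le\frac{192\,\eps^2}n+O(ne^{-b})\le n\eta.
\]

\subsection{Part (d)}

Let $\eps=c'\min\{1,n^{3/2}\eta/b\}$ with $c'$ small. All fields vanish in $\theta$. In $\theta'$, every block has field $h=\eps/(b\sqrt n)$. The energy difference is
\[
\Delta=\eps\,\sigma_1\sigma_2+h\sum_{i=1}^N\Sigma_i.
\]
Let $r=\lceil52C_1\sqrt n\rceil$, where the absolute constant $C_1$ is defined below and does not depend on $r$. Let $m=\lfloor N/r\rfloor$. For $c$ small, $m\ge2$ and $m\ge\sqrt n/(Cb)$. In $A_j$, the first $jr$ blocks are in the plus well and the others are in the minus well. By symmetry these sets have equal $\mu_\theta$-mass, so $\nu$ is proportional to $\mu_\theta$ on their union.

\paragraph*{Local moves.}
Let $c'_u(x)$ be the flip rates of $\theta'$. On $A_j$ we have $\nu\propto\mu_{\theta'}e^{-\Delta}$. By detailed balance for $\theta'$, flips inside $A_j$ contribute $D(x)\nu(x)$ to $\nu L_{\theta'}$, where
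\[
D(x)=\sum_{u:\,x^u\in A_j}c'_u(x)\big(e^{\Delta(x)-\Delta(x^u)}-1\big).
\]
Under $\nu_j$, this is a sum of independent terms. There is one of size $O(\eps)$ for spins $1,2$, and one of size $O(hb)$ for each block. Each term has mean zero, since the corresponding flips conserve the mass of $A_j$. The variable $\Delta-\E_{\nu_j}\Delta$ has the same structure.

Since $hb\sqrt{Nb}\le\eps$, Hoeffding's inequality gives an absolute constant $C_1$ such that the set
\[
B_j=\big\{x\in A_j:\ |D(x)|\le C_1\eps,\ \ |\Delta(x)-\E_{\nu_j}\Delta|\le C_1\eps\big\}
\]
has $\nu_j(B_j)\ge1-e^{-b}$. Everywhere $|D|=O(n)$, so the points outside the sets $B_j$ contribute negligibly.

Moreover, $\E_{\nu_{j+1}}\Delta-\E_{\nu_j}\Delta=2rh\,\E_+\Sigma\ge26C_1\eps$. For $x\in B_j$ and $y\in B_{j+1}$, it follows that
\[
t(x,y)\coloneqq\tanh\frac{\Delta(y)-\Delta(x)}2\ge\tanh(12C_1\eps)\ge6C_1\eps,
\]
provided that $c'\le1/(12C_1)$.

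\paragraph*{The proposal.}
For $x\in B_j$ and $y\in B_{j+1}$, define
\[
\Phi(x,y)=\big(2C_1\eps+D(x)\big)\nu(x)\,\nu_{j+1}(y),\qquad K(y|x)=\frac{\Phi(x,y)}{t(x,y)\,\nu(x)},\qquad K(x|y)=\frac{\Phi(x,y)}{t(x,y)\,\nu(y)}.
\]
Then $0\le K(y|x)\le\frac12\nu_{j+1}(y)$ and $0\le K(x|y)\le\frac12\nu_j(x)$. Each row therefore sums to at most one, and we put the remaining mass on the diagonal.

Under $\theta$, every proposal is accepted with probability $1/2$, and the global moves carry no net current. So $\nu L_\theta$ is negligible.

Under $\theta'$, the proposal $x\to y$ is accepted with probability $e^{\Delta(y)}/(e^{\Delta(x)}+e^{\Delta(y)})$. The net current from $x$ to $y$ is therefore exactly $\Phi(x,y)$. At $x\in B_j$ with $0<j<m-1$, the flips inside $A_j$ and the global moves together contribute
\[
\nu(x)\Big[D(x)-\big(2C_1\eps+D(x)\big)\nu_{j+1}(B_{j+1})+\E_{\nu_{j-1}}\big[(2C_1\eps+D)\one_{B_{j-1}}\big]\Big]=\nu(x)\,O(ne^{-b}),
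\]
where we used $\E_{\nu_{j-1}}D=0$. The two end sets $B_0$ and $B_{m-1}$ contribute $O(\eps/m)$ in total. Hence
\[
\TV{\nu L_{\theta'}}\le\frac{C\eps b}{\sqrt n}+O(ne^{-b})\le n\eta
\]
for $c'$ small. Since $b=O(\log(1/\eta))$, this proves (d).\qed

\end{document}
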